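# Optimal Privacy Against Brute-Force Inference Attacks in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guessing leakage measures how much a data release shortens the search of a brute-force adversary. Osia et al. showed that the optimal utility under this measure is the value of a linear program. This program has exponentially many variables, even when the curator observes only the sensitive data. We show that in this case it can be solved in polynomial time, for all alphabets, distributions and leakage budgets. The solution is exact for $\chi^2$-information, and has any prescribed number of correct bits for mutual information and for the power divergences between the two. More generally, if the observation $W$ determines the sensitive data $X$, the running time is $2^{|\mathcal W|-|\mathcal X|}$ times a polynomial, and this factor cannot be made subexponential under the exponential time hypothesis. For total variation utility, or for a curator who observes only the useful data, the optimum is NP-hard to approximate.

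## I. Introduction

A curator who publishes useful data $Y$ may also help an attacker to find a correlated secret $X$ by trial and error. The cost of such an attack is the expected number of guesses [2]. Osia, Rassouli, Haddadi, Rabiee and Gündüz [1] call the decrease in this cost the *guessing leakage*. Their main result [1, Theorem 2] is that a linear program (LP) gives the largest $f$-information between $Y$ and the release under a leakage budget.

The variables of this LP are indexed by the extreme points of certain polytopes. The exponential cost of finding these points leads the authors of [1] to call for sub-optimal algorithms. When the curator observes $W=X$ the points are known, but there are still $2^{|\mathcal X|}-1$ of them.

In this paper, we show that optimality need not be given up in the latter case. For mutual information, $\chi^2$-information and the power divergences between them, we solve the LP in polynomial time, with no bound on $|\mathcal X|$ or $|\mathcal Y|$. The algorithm extends to every curator who knows $X$, at the cost of a factor $2^{|\mathcal W|-|\mathcal X|}$ (Theorem 1 and Corollary 1). We then show that restrictions on both the observation and the utility measure are necessary, unless P = NP (Theorem 2).

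Exponentially large LPs also describe optimal mechanisms under perfect privacy [3], local differential privacy [4] and pointwise maximal leakage [5]. The recent results on such problems are mostly negative. In [6], Bruno and Vaccaro prove that the information bottleneck is NP-hard. This is our problem for $W=X$ with guessing entropy replaced by Shannon entropy. In [7], Ravi computes near-optimal locally private channels in polynomial time for a fixed number of hypotheses, and proves NP-hardness for mutual information when that number grows. Coban, Shkel and Telatar [8] decide perfect representability in time exponential in $|\mathcal X|$, and their NP-completeness theorem implies that the exact trade-off of [1] is NP-hard for $W=(X,Y)$. Both [7] and [8] use separation in the dual LP, as we do. Submodularity is used in [9] for local optimization of the privacy funnel. We know of no earlier polynomial-time algorithm for the trade-off of [1] with $W=X$ and unrestricted alphabets.

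Our proof borrows three general ideas: the monotonicity of supermodular maximizers [10], low-dimensional approximation of dense problems [11], and fixing the clear-cut variables before recursing on the others [12]. The last two normally give approximation schemes. Here they give an exact optimum, because guessing contributes a strictly convex term to the dual constraints.

**Notations.** Logarithms are natural, $[n]\triangleq\{1,\dots,n\}$, and $D$ is the KL-divergence. The sum of the entries of a nonnegative vector $z$ is $|z|$. Sets are identified with their indicator vectors, and $\mu(T)\triangleq\sum_{i\in T}\mu_i$. Operations on vectors indexed by $\mathcal Y$ are entrywise, and $\sum_y$ sums the resulting entries. We write
$$h(s)\triangleq s\ln s,\qquad B(s,k)\triangleq s\ln\frac sk-s+k,\qquad \mathrm{He}(p,q)\triangleq\sum_y(\sqrt p-\sqrt q)^2 .$$
Recall that $0\le B(s,k)\le (s-k)^2/k$. On probability vectors, $\sqrt{\mathrm{He}}$ is a metric, $\mathrm{He}$ is convex, and $\mathrm{He}\le D$.

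## II. System model

### A. Preliminaries

Let $(X,Y,W)$ have finite alphabets and marginals of full support. A mechanism $p_{U|W}$ produces the release $U$, so that $(X,Y)-W-U$ is a Markov chain. The guessing entropy is $H_G(X)\triangleq\sum_i i\,p_{(i)}$, where $p_{(1)}\ge p_{(2)}\ge\cdots$ are the probabilities of $X$. Its average over the posteriors is $H_G(X|U)$. Following [1], for $\epsilon\ge 0$ we set
$$GL(X\to U)\triangleq H_G(X)-H_G(X|U),\qquad t(\epsilon)\triangleq\max_{p_{U|W}:\ GL(X\to U)\le\epsilon} I_f(Y;U).$$
Here $I_f(Y;U)=D_f(p_{Y,U}\|p_Yp_U)$, and $f$ is convex and continuous on $[0,\infty)$ with $f(1)=0$. We are mainly interested in
$$f_1(s)\triangleq s\ln s,\qquad f_\nu(s)\triangleq\frac{s^\nu-1}{\nu-1}\quad(1<\nu\le2),$$
where $f_1$ gives mutual information and $f_2$ gives $\chi^2$-information.

For $z\in\mathbb R_+^{\mathcal W}$, let
$$v_w\triangleq p_{Y|w},\qquad v(z)\triangleq\sum_wz_wv_w,\qquad F(z)\triangleq|z|\,D_f\!\left(\frac{v(z)}{|z|}\,\Big\|\,p_Y\right),$$
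with $F(0)=0$. The function $F$ is convex and positively homogeneous, hence subadditive, and $I_f(Y;U)=\sum_uF(p_{W,U}(\cdot,u))$.

### B. Guessing from a list

Suppose that $X=\phi(W)$ for a function $\phi$. The LP of [1] then takes an explicit form, which for $W=X$ is that of [1, Remark 3].

**Definition 1.** A *list* is a nonempty set $S\subseteq\mathcal W$ on which $\phi$ is injective.

**Proposition 1.** *With one variable for each list, and $\beta\triangleq2H_G(X)-2\epsilon-1$,*
$$t(\epsilon)=\max\Big\{\sum_S\pi_SF(S):\ \pi\ge0,\ \ \sum_{S\ni w}\pi_S=p_W(w)\ \ \forall w,\ \ \sum_S\pi_S|S|^2\ge\beta\Big\}.\tag{1}$$

*Proof.* Given a feasible $\pi$ and $W=w$, release $S\ni w$ with probability $\pi_S/p_W(w)$. The posterior of $X$ is uniform on $|S|$ values, and $\sum_S\pi_S|S|=1$. Hence $H_G(X|U)=\frac12(1+\sum_S\pi_S|S|^2)$, and the utility is the objective of (1).

Conversely, take any mechanism and any output $u$, and let $z=p_{W,U}(\cdot,u)$. For each $x$, tile $[0,p_{X,U}(x,u))$ by intervals $I_w$ of lengths $z_w$, $w\in\phi^{-1}(x)$. Each set $S_\tau\triangleq\{w:\tau\in I_w\}$ is a list or is empty, and $z=\int_0^\infty \mathbf 1_{S_\tau}d\tau$. Since $|S_\tau|$ is the number of $x$ with $p_{X,U}(x,u)>\tau$,
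$$p_U(u)H_G(X|U=u)=\int_0^\infty\tfrac12|S_\tau|(|S_\tau|+1)\,d\tau .$$
Splitting $u$ into these lists therefore preserves the leakage. By subadditivity, it does not decrease the utility. ∎

The dual of (1) is
$$\min\Big\{\mu^Tp_W-\tfrac{\lambda\beta}2:\ \lambda\ge0,\ \ F(S)+\tfrac\lambda2|S|^2\le\mu(S)\text{ for all lists }S\Big\}.\tag{2}$$

### C. Computational tools

All inputs are rational, and "polynomial" refers to their binary length. A set function $Q$ is *supermodular* if $Q(S\cup T)+Q(S\cap T)\ge Q(S)+Q(T)$. This holds if $Q$ extends continuously to the unit cube and is $C^2$ in its interior, with $\partial_i\partial_jQ\ge0$ for $i\ne j$. We use two results from [13, Sections 10.2 and 6.4].

* **(T1)** A rational supermodular function, given by an oracle, can be maximized in time polynomial in the size of the ground set and the length of its values.
* **(T2)** Given a separation oracle for a rational polyhedron, the ellipsoid method finds a point in it or declares it empty. The number of steps and oracle calls is polynomial in the dimension and in a bound on the length of each defining inequality.

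Call $T$ a *$\delta$-maximizer* of $Q$ if $Q(T)>\max Q-\delta$. Our supermodular functions involve logarithms, but each can be evaluated within $\zeta$ in time polynomial in the input length and $\log(1/\zeta)$. Adding $2\zeta|T|^2$ to the rounded values restores supermodularity, since it adds $4\zeta$ to every second difference. Thus (T1) gives a $\delta$-maximizer in time polynomial in the input length and $\log(1/\delta)$.

## III. Utility-privacy trade-off

### A. Finding a violated dual constraint

In this subsection $f=f_1$. Then $F(z)$ is $\Psi(v(z))$ plus a linear function, where
$$\Psi(\alpha)\triangleq\sum_yh(\alpha)-h(|\alpha|)$$
is convex. Fix a maximal list, label its elements by $[n]$, and fix rational $\lambda>0$ and $\mu$. We wish to maximize
$$J(T)\triangleq F(T)+\tfrac\lambda2|T|^2-\mu(T),\qquad T\subseteq[n].$$
We assume that
$$J(\{i\})\le0\ \text{ for all } i,\qquad \max J>0.\tag{3}$$

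Let $S$ be a maximizer. By trying at most $n^2$ possibilities, we may suppose that $k\triangleq|S|$ and one element $i_0\in S$ are known. Put
$$\rho\triangleq\lambda k,\qquad m\triangleq v(S)/k,\qquad L(T)\triangleq F(T)+\rho|T|-\mu(T).$$
The optimality of $S$ reads
$$L(T)\le L(S)-\tfrac\lambda2(|T|-k)^2\qquad\text{for all }T\subseteq[n].\tag{4}$$
The quadratic margin in (4) will absorb the errors of all later steps. We first confine $S$ to a set of comparable size.

**Proposition 2.** *We have $D(v_i\|m)\le\rho$ for all $i\in S$. Moreover, one can compute in polynomial time a set $N_1\supseteq S$ such that $|N_1|\le300k$ and $\mathrm{He}(v_i,v_j)\le20\rho$ for all $i,j\in N_1$.*

*Proof.* By (3), $k\ge2$ and $J(S)\ge J(S\setminus\{i\})+J(\{i\})$ for $i\in S$. With $m'\triangleq v(S\setminus\{i\})/(k-1)$, this gives
$$D(v_i\|m)+(k-1)D(m'\|m)=F(\{i\})+F(S\setminus\{i\})-F(S)\le\lambda(k-1),$$
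which proves the first claim. In particular, $\mathrm{He}(v_i,v_{i_0})\le4\rho$ on $S$.

Compute a set $N_0$ that contains every $i$ with $\mathrm{He}(v_i,v_{i_0})\le4\rho$ and no $i$ with $\mathrm{He}(v_i,v_{i_0})>5\rho$. Then $S\subseteq N_0$, and $\mathrm{He}(v_i,v_j)\le20\rho$ on $N_0$. For $z\in(0,1)^{N_0}$ and $s=|z|$, the Cauchy–Schwarz inequality gives
$$\partial_i\partial_jF(z)=\sum_y\frac{v_iv_j}{v(z)}-\frac1s\ \ge\ \frac{(\sum_y\sqrt{v_iv_j})^2-1}{s}\ \ge\ -\frac{\mathrm{He}(v_i,v_j)}s\ \ge\ -\frac{20\rho}s,$$
where the sums run over the support of $v(z)$. Therefore
$$Q_0(T)\triangleq L(T)+20\rho B(|T|,k)+21\rho|T|$$
is supermodular on the subsets of $N_0$. Let $N_1$ be a $\rho$-maximizer of $Q_0$. For $|T|=rk$, (4) gives
$$Q_0(T)-Q_0(S)\le\rho k\Big(20r\ln r+(r-1)-\tfrac12(r-1)^2\Big).$$
The right side is at most $-\rho$ when $|T|<k$. The same holds when $r\ge300$, since then $\ln r\le r/50$. Hence $k\le|N_1|\le300k$. Finally, if $S\not\subseteq N_1$, then
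$$Q_0(N_1\cup S)-Q_0(N_1)\ge Q_0(S)-Q_0(N_1\cap S)\ge\rho,$$
which contradicts the choice of $N_1$. ∎

Next, we separate the large entries of each $v_i$ from the others. Fix the absolute constants $\gamma\triangleq10^{-4}$ and $M\in\mathbb N$ with $\ln(M/300)\ge1+\gamma^{-3}$. Let $q\triangleq v(N_1)/|N_1|$, and from now on ignore the $y$ with $q(y)=0$. Note that $m\le300q$, and that $\mathrm{He}(v_i,q)\le20\rho$ on $N_1$ by convexity. Define
$$a_i\triangleq\min\{v_i,Mq\},\qquad b_i\triangleq v_i-a_i,\qquad N_2\triangleq\{i\in N_1:|b_i|\le\gamma^3\rho\},\qquad\ell\triangleq\gamma k,$$
and, for $z\in[0,1]^{N_2}$ and positive vectors $\alpha$,
$$\alpha(z)\triangleq\ell q+\sum_{i\in N_2}(z_ia_i+b_i),\qquad \Phi(z)\triangleq\Psi(\alpha(z)),\qquad g_i(\alpha)\triangleq\sum_ya_i\ln\frac{\alpha}{|\alpha|}.$$
The function $\Phi$ is convex, and its gradient at $S$ has entries $g_i^*\triangleq g_i(\alpha(S))$. Lastly, let
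$$R(s)\triangleq100\rho\,[B(s,k)-B(s+\ell,k+\ell)],\qquad P(T)\triangleq L(T)-\Phi(T)+R(|T|).$$
The algorithm can evaluate $P$, but it does not know $g^*$.

**Proposition 3.** *We have $S\subseteq N_2$. The function $P$ is supermodular on the subsets of $N_2$, and for all $T\subseteq N_2$,*
$$P(T)+g^*(T)\le P(S)+g^*(S)-\tfrac\lambda4(|T|-k)^2.\tag{5}$$

*Proof.* Let $i\in S$. The terms of $D(v_i\|m)=\sum_yB(v_i,m)$ are nonnegative. Where $b_i>0$ we have $v_i>Mm/300$, so the term is at least $\gamma^{-3}v_i$. Hence $|b_i|\le\gamma^3\rho$ by Proposition 2, and $S\subseteq N_2$.

Let $z\in(0,1)^{N_2}$, and write $s=|z|\le300k$, $v=v(z)$ and $\alpha=\alpha(z)$. Since $a_i\le v_i$ and $\alpha\ge v+\ell q$,
$$\begin{aligned}\partial_i\partial_j(F-\Phi)&=\sum_y\Big(\frac{v_iv_j}v-\frac{a_ia_j}\alpha\Big)-\frac1s+\frac{|a_i||a_j|}{|\alpha|}\\&\ge\ell\sum_y\frac{v_iv_jq}{v(v+\ell q)}-\frac1s+\frac{|a_i||a_j|}{|\alpha|}.\end{aligned}\tag{6}$$

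For nonnegative $x_1,x_2,x_3$, Schur's inequality applied to their cube roots, followed by the AM–GM inequality, gives
$$x_1+x_2+x_3+3(x_1x_2x_3)^{1/3}\ge2\big(\sqrt{x_1x_2}+\sqrt{x_1x_3}+\sqrt{x_2x_3}\big).$$
Apply this to $v_i,v_j,q$ and sum over $y$. Each of the three sums of square roots is at least $1-10\rho$, so $\sum_y(v_iv_jq)^{1/3}\ge1-20\rho$. By Hölder's inequality, and since $x^3\ge3x-2$ for $x\ge0$,
$$\sum_y\frac{v_iv_jq}{v(v+\ell q)}\ge\frac{\big(\sum_y(v_iv_jq)^{1/3}\big)^3}{s(s+\ell)}\ge\frac{1-60\rho}{s(s+\ell)}.\tag{7}$$

Furthermore, $1\ge|a_i||a_j|\ge1-2\gamma^3\rho$, and
$$|\alpha|\le s+\ell+300k\gamma^3\rho\le(s+\ell)(1+300\gamma^2\rho).$$
Using $\ell/s\ge\gamma/300$, we obtain
$$\frac{|a_i||a_j|}{|\alpha|}\ge\frac{1-302\gamma^2\rho}{s+\ell}\ge\frac{1-40\rho\ell/s}{s+\ell}.\tag{8}$$
Substituting (7) and (8) in (6) yields
$$\partial_i\partial_j(F-\Phi)\ge-\frac{100\rho\ell}{s(s+\ell)}=-R''(s).$$
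Thus $P$ is supermodular.

Since $R(k)=R'(k)=0$ and $R''$ is decreasing, Taylor's formula gives, for all $s\ge0$,
$$R(s)\le(s-k)^2\int_0^1\tau R''(\tau k)\,d\tau=100\lambda\gamma\ln\Big(1+\frac1\gamma\Big)(s-k)^2\le\frac\lambda4(s-k)^2 .$$
Combining this with (4) and with the convexity bound $\Phi(T)-\Phi(S)\ge g^*(T)-g^*(S)$ proves (5). ∎

By (5), knowing $g^*$ would reduce the search to supermodular maximization. The next result provides a constant number of guesses for $g^*$, with an error proportional to the number of elements that are still undecided.

**Proposition 4.** *There is an absolute constant $C$ with the following property. Given $A\subsetneq A'\subseteq N_2$, with $r\triangleq|A'\setminus A|$, one can compute in polynomial time at most $C$ positive rational vectors $\hat\alpha$. If $A\subseteq S\subseteq A'$, then one of them satisfies*
$$|g_i(\hat\alpha)-g_i^*|\le\lambda r/64\qquad\text{for all }i\in N_2 .$$

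*Proof.* We use the inner product $\langle\xi,\xi'\rangle\triangleq\sum_y\xi\xi'/q$. Then $\|q\|=1$, and $\xi^\perp\triangleq\xi-(\sum_y\xi)q$ is the component of $\xi$ orthogonal to $q$. Let $c_i\triangleq a_i-q$, and choose a rational $\Lambda>0$ with $80M\rho\le\Lambda^2\le100M\rho$. Since $a_i\le Mq$, and $\sqrt{a_i}$ is entrywise at least as close to $\sqrt q$ as $\sqrt{v_i}$ is,
$$\|c_i\|^2\le(\sqrt M+1)^2\,\mathrm{He}(v_i,q)\le\Lambda^2 .$$

Put $K\triangleq A'\setminus A$ and $\kappa\triangleq\gamma^2/(25600M)$. We first approximate all subset sums of $(c_i)_{i\in K}$ within $\kappa r\Lambda$. Start from the subspace $E=\{0\}$, and let $c_i'$ denote the component of $c_i$ orthogonal to the current $E$. As long as some $j\in K$ satisfies
$$\sum_{i\in K}\langle c_i',c_j'\rangle^2>(\kappa/2)^4r\Lambda^4,$$
add $c_j$ to $E$. Each step lowers $\sum_{i\in K}\|c'_i\|^2\le r\Lambda^2$ by more than $(\kappa/2)^4r\Lambda^2$. The process therefore stops with $\dim E\le(2/\kappa)^4$. At that point, by Cauchy–Schwarz, every $T\subseteq K$ satisfies
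$$\Big\|\sum_{i\in T}c_i'\Big\|^2\le r\Big(\sum_{i,j\in K}\langle c_i',c_j'\rangle^2\Big)^{1/2}\le(\kappa r\Lambda/2)^2 .$$
The projection of $\sum_{i\in T}c_i$ on $E$ lies in the ball of radius $r\Lambda$. A grid along a rational orthogonal basis of $E$ covers this ball within $\kappa r\Lambda/2$, using a number of points $\hat c$ that depends only on $\kappa$. For each of them, output
$$\hat\alpha\triangleq\max\{\ell q,\ \alpha(A)+(k-|A|)q+\hat c\}.$$

Now suppose that $A\subseteq S\subseteq A'$. We have $\alpha(S)=\alpha(A)+(k-|A|)q+\sum_{i\in S\setminus A}c_i$ and $\alpha(S)\ge\ell q$. Hence some output satisfies
$$\|\hat\alpha-\alpha(S)\|\le\kappa r\Lambda\le k\Lambda .$$

The vector $b\triangleq\sum_{i\in N_2}b_i$ obeys $b\le300kq$ and $|b|\le300k\gamma^3\rho$, so $\|b\|^2\le(300k)^2\gamma^3\rho\le k^2\Lambda^2$. As $\alpha(S)=(\ell+k)q+\sum_{i\in S}c_i+b$, we get $\|\alpha(S)^\perp\|\le2k\Lambda$. Every $\alpha$ on the segment from $\alpha(S)$ to $\hat\alpha$ thus satisfies $\alpha\ge\ell q$ and $\|\alpha^\perp\|\le3k\Lambda$. For such $\alpha$, the vector
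$$d_i\triangleq a_i-|a_i|\frac{\alpha}{|\alpha|}=c_i^\perp-|a_i|\frac{\alpha^\perp}{|\alpha|}$$
has norm at most $\Lambda+3k\Lambda/\ell\le4\Lambda/\gamma$.

The derivative of $g_i$ at $\alpha$ in a direction $\xi$ is $\sum_y\xi d_i/\alpha$. Its absolute value is at most $\|\xi\|\|d_i\|/\ell$. Integrating along the segment,
$$|g_i(\hat\alpha)-g_i^*|\le\frac{4\kappa r\Lambda^2}{\gamma^2k}\le\frac{400M\kappa}{\gamma^2}\lambda r=\frac{\lambda r}{64}.\qquad∎$$

This accuracy is enough to decide half of the remaining elements without error.

**Proposition 5.** *Given $\lambda>0$ and $\mu$, one can compute in polynomial time a family of subsets of $[n]$ that contains a maximizer of $J$ whenever (3) holds.*

*Proof.* Suppose that $A\subseteq S\subseteq A'\subseteq N_2$ and $r=|A'\setminus A|\ge1$. Let $\theta\triangleq\lambda r/64$, and let $\hat\alpha$ be the accurate vector of Proposition 4. On the sets $A\subseteq T\subseteq A'$, compute $\theta$-maximizers $T^+$ and $T^-$ of the supermodular functions
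$$Q^\pm(T)\triangleq P(T)+\sum_{i\in T\setminus A}\big(g_i(\hat\alpha)\pm2\theta\big).$$
Up to a constant, $Q^+$ is $P+g^*$ plus a linear function with coefficients in $[\theta,3\theta]$. If $S\not\subseteq T^+$, then supermodularity and (5) give
$$Q^+(T^+\cup S)-Q^+(T^+)\ge Q^+(S)-Q^+(T^+\cap S)\ge\theta,$$
a contradiction. So $S\subseteq T^+$. With $j\triangleq|T^+\setminus S|$, (5) also gives
$$-\theta<Q^+(T^+)-Q^+(S)\le3\theta j-\lambda j^2/4,$$
whence $j\le16\theta/\lambda=r/4$.

For $Q^-$ the coefficients lie in $[-3\theta,-\theta]$. The same argument, with unions and intersections exchanged, shows that $T^-\subseteq S$ and $|S\setminus T^-|\le r/4$. Thus
$$T^-\subseteq S\subseteq T^+,\qquad|T^+\setminus T^-|\le r/2 .$$

The algorithm now goes through all pairs $(k,i_0)$, and abandons a pair unless $k\le|N_1|\le300k$. For each remaining pair, it grows a tree with root $(\emptyset,N_2)$. At a node $(A,A')$ with $r\ge1$, it computes $(T^-,T^+)$ for each of the at most $C$ vectors $\hat\alpha$. It keeps the result as a child if $T^-\subseteq T^+$ and $|T^+\setminus T^-|\le r/2$. At a node with $A=A'$, it outputs $A$.

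Each tree has depth at most $1+\log_2n$, and hence $O(n^{\log_2C})$ nodes (we may take $C\ge2$). For the correct pair $(k,i_0)$, the branch that always takes the accurate vector ends at $(S,S)$. ∎

### B. Solving the linear program

Proposition 5 is a separation procedure for (2). It leads to our main result.

**Theorem 1.** *Let $X$ be a function of $W$, and let the utility be mutual information. Given rational $p_{X,Y,W}$, $\epsilon\ge0$ and $\delta\in(0,1)$, a deterministic algorithm computes a mechanism with at most $|\mathcal W|+1$ outputs such that*
$$GL(X\to U)\le\epsilon,\qquad I(Y;U)\ge t(\epsilon)-\delta .$$
*Its running time is $2^{|\mathcal W|-|\mathcal X|}$ times a polynomial in the input length and $\log(1/\delta)$. In particular, it is polynomial when $W=X$.*

*Proof.* Let $\tilde F$ be a fixed rational rounding of $F$ with $F\le\tilde F\le F+\delta/2$. For a rational $\tau$, let $\mathcal K_\tau$ be the polyhedron defined by $\mu^Tp_W-\lambda\beta/2\le\tau$ and by the constraints of (2), with $\tilde F$ in place of $F$.

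We run (T2) on $\mathcal K_\tau$. At a query $(\lambda,\mu)$, we test the inequality involving $\tau$, the sign of $\lambda$, and the constraints of all singletons. If $\lambda>0$, we also apply Proposition 5 to every maximal list and test the constraints of the sets returned. The number of maximal lists is $\prod_x|\phi^{-1}(x)|\le2^{|\mathcal W|-|\mathcal X|}$. If a test fails, we return that inequality.

If no test fails, we stop, because $(\lambda,\mu)$ is then feasible for (2). For $\lambda=0$ this follows from the singleton constraints and subadditivity. For $\lambda>0$, a violated constraint of (2) would make (3) hold on some maximal list. Proposition 5 would then return a set with $J>0$, which fails its test since $\tilde F\ge F$. So if we stop, or if (T2) finds a point of $\mathcal K_\tau$, weak duality gives $t(\epsilon)\le\tau$.

Otherwise, (T2) declares $\mathcal K_\tau$ empty. The same run is valid for the polyhedron defined by the polynomially many inequalities that were returned, so that polyhedron is empty too. Restrict (1) to the lists that were returned, and use the objective $\tilde F$. The dual of this restricted LP is feasible (take $\mu$ large), and has no solution of value at most $\tau$. By LP duality, the restricted LP has an optimal vertex $\pi$ of value greater than $\tau$, which we can compute in polynomial time. It has at most $|\mathcal W|+1$ nonzero entries. Since $\sum_S\pi_S\le1$, the corresponding mechanism has utility greater than $\tau-\delta/2$.

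Since $0\le t(\epsilon)\le|\mathcal Y|$, bisection on $\tau\in[-1,|\mathcal Y|]$ down to width $\delta/2$ completes the proof. ∎

**Corollary 1.** *Theorem 1 holds with $I_{f_\nu}$ as the utility, for each fixed rational $\nu\in(1,2]$. For $\chi^2$-information, an exactly optimal mechanism can be computed in time $2^{|\mathcal W|-|\mathcal X|}$ times a polynomial in the input length.*

*Proof.* We reduce to mutual information by changing $Y$. For $c>0$, let $\psi_c(s)\triangleq B(s+c,1+c)$, so that $\psi_c''(s)=1/(s+c)$. Let $Y_c$ equal $Y$ with probability $1/(1+c)$, and be an independent sample of $p_Y$ otherwise. Then $I_{\psi_c}(Y;U)=(1+c)I(Y_c;U)$ for every mechanism. For weights $\omega_j>0$, it follows that
$$\sum_j\omega_jI_{\psi_{c_j}}(Y;U)=\Omega\,I(Y';U),\qquad\Omega\triangleq\sum_j\omega_j(1+c_j),$$
where $Y'=(j,Y_{c_j})$ and the index $j$ is drawn independently with probability $\omega_j(1+c_j)/\Omega$.

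All likelihood ratios lie in $[0,1/\min_yp_Y(y)]$. It therefore suffices to approximate $f_\nu(s)-f'_\nu(1)(s-1)$ on this interval, within $\delta/4$, by a sum $\sum_j\omega_j\psi_{c_j}$ whose rational description has polynomial length. Theorem 1 is then applied to $(X,Y',W)$ with accuracy $\min\{\delta/(2\Omega),1/2\}$.

For $\nu=2$, the single term $2c\,\psi_c$ works with $c$ of polynomial length, since its second derivative is within $2s/c$ of $2$.

For $1<\nu<2$, we use
$$f_\nu''(s)=\frac{\nu\sin(\pi(\nu-1))}\pi\int_{-\infty}^\infty\frac{e^{(\nu-1)x}}{s+e^x}\,dx .$$
Suppose that an integrand is analytic in the strip $|\mathrm{Im}\,x|<\pi/2$, decays uniformly there, and has absolute integral at most $I$ on each horizontal line. Then the trapezoidal rule with step $\Delta$ has error at most $2I/(e^{\pi^2/\Delta}-1)$ [14, Theorem 5.1]. In this strip, $|s+e^x|\ge(s+e^{\mathrm{Re}\,x})/\sqrt2$. So with $c_j=e^{j\Delta}$ and $\omega_j=\frac{\nu\Delta}{\pi}\sin(\pi(\nu-1))\,c_j^{\nu-1}$,
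$$\sum_{j\in\mathbb Z}\omega_j\psi_{c_j}''(s)=\big(1+O(e^{-\pi^2/\Delta})\big)f_\nu''(s),$$
uniformly in $s>0$. Integrating twice from $s=1$ preserves the relative error. As $\psi_c(s)\le(s-1)^2/(1+c)$, both tails of the sum decay geometrically, and polynomially many terms suffice. Rounding $c_j$ and $\omega_j$ with relative error $\zeta$ changes each term by a factor $1+O(\zeta)$.

Finally, the algorithm outputs a vertex of the feasible polytope of (1). For $\nu=2$, the objective at every vertex is a rational number of polynomial length. Hence some $\delta$ of polynomial length is smaller than every nonzero gap between these values, and for this $\delta$ the output is optimal. ∎

**Remark 1.** The degree of the polynomial in Theorem 1 is an absolute constant, but the value given by our proof is enormous. The theorem determines the complexity class of the problem and does not provide a practical solver.

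**Remark 2.** A budget on the multiplicative leakage $H_G(X)/H_G(X|U)$ of [1, Remark 5] changes only the value of $\beta$. Theorem 1 and Corollary 1 therefore apply to it as well.

### C. Limits of the result

We use Håstad's theorem that, for each $\delta>0$, it is NP-hard to approximate the maximum cut of a multigraph within a factor $16/17+\delta$ [15].

**Theorem 2.** *Fix $\delta>0$ and a rational $\nu\in[1,2]$. Approximating $t(\epsilon)$ within a factor $16/17+\delta$ is NP-hard in each of the following cases:*

1. *$W=X$, and the utility is total variation, $f(s)=|s-1|/2$;*
2. *$X$ is a function of $W$, $|\mathcal W|=2|\mathcal X|$, $\epsilon=0$ and $f=f_\nu$;*
3. *$W=Y$, $\epsilon=0$ and $f=f_\nu$.*

*Under the exponential time hypothesis, the factor $2^{|\mathcal W|-|\mathcal X|}$ in Theorem 1 and Corollary 1 cannot be replaced by $2^{o(|\mathcal W|-|\mathcal X|)}$.*

*Proof.* Let $(V,E)$ be a loopless multigraph with $N$ vertices and maximum cut $\mathrm{mc}\ge1$. We may assume that $N$ is large. Orient the edges arbitrarily, and let $\sigma_{e,x}\in\{0,\pm1\}$ be the signed incidence matrix.

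*Case 1.* Let $\mathcal X$ consist of a set $V_0$ of $N^3$ symbols of probability $2\eta$, followed by the vertices, each of probability $\eta\triangleq1/(2N^3+N)$. Set $\sigma_{e,x}=0$ for $x\in V_0$. On $\mathcal Y=E\times\{\pm\}$, let $v_x(e,\pm)=(1\pm\sigma_{e,x})/(2|E|)$. Then $p_Y$ is uniform and $F(S)=\mathrm{cut}(S\cap V)/(2|E|)$.

The symbols are numbered in order of decreasing probability. Hence the leakage of $\pi$ in (1) is $\sum_S\pi_S\,\mathrm{inv}(S)$, where
$$\mathrm{inv}(S)\triangleq\sum_{x\in S}x-\tfrac12|S|(|S|+1)$$
counts the pairs $x<x'$ with $x\notin S$ and $x'\in S$.

Take $\epsilon=\eta N^2$, and let $(T,V\setminus T)$ be a maximum cut. Giving weight $\eta$ to each of $V_0\cup T$ and $V_0\cup(V\setminus T)$ yields leakage $\eta|T|(N-|T|)\le\epsilon$ and utility $\eta\,\mathrm{mc}/|E|$.

Conversely, every list that meets $V$ satisfies $N^3\le|S\cap V_0|+\mathrm{inv}(S)$. The total weight of such lists is thus at most $2\eta+\epsilon/N^3$. Therefore
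$$\frac{\eta\,\mathrm{mc}}{|E|}\le t(\epsilon)\le\Big(1+\frac1{2N}\Big)\frac{\eta\,\mathrm{mc}}{|E|}.$$

*Case 2.* Let $W$ be uniform on $V\times\{\pm1\}$, let $X$ be its first coordinate, and let $v_{(x,j)}(e,\pm)=(1\pm j\sigma_{e,x})/(2|E|)$. Here $\beta=N$, so only lists of size $N$ can have positive weight in (1). These correspond to sign vectors $\xi\in\{\pm1\}^V$, and their likelihood ratios are $1\pm\frac1N\sum_x\sigma_{e,x}\xi_x$. Any $\xi$ and $-\xi$, with equal weights, form a feasible solution. Hence
$$t(0)=\Big[f\Big(1+\frac2N\Big)+f\Big(1-\frac2N\Big)\Big]\frac{\mathrm{mc}}{2|E|},$$
and the bracket is positive and of order $N^{-2}$.

In this construction $|\mathcal W|-|\mathcal X|=N$. A factor $2^{o(|\mathcal W|-|\mathcal X|)}$ would thus give the maximum cut in time $2^{o(N)}$ times a polynomial. The exponential time hypothesis excludes this, by [16] and the standard linear-size reduction from 3-SAT.

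*Case 3.* Repeat every edge $N^2$ times, so that $\mathrm{mc}\ge N^2$. Let $Y$ be uniform on $(V\cup E)\times\{\pm\}$. Let $\mathcal L$ be the linear space of the functions
$$(x,\pm)\mapsto\tau\pm\xi_x,\qquad(e,\pm)\mapsto\tau\pm\tfrac12\sum_x\sigma_{e,x}\xi_x\qquad(\tau\in\mathbb R,\ \xi\in\mathbb R^V).$$
Take a rational basis $\varphi_1,\dots,\varphi_d$ of $\mathcal L^\perp$ with entries in $[-1,1]$, and set $p_{X|Y}((i,\pm)|y)=(1\pm\varphi_i(y))/(2d)$. Then $X$ is uniform, since $\mathcal L$ contains the constants.

The uniform distribution is the only maximizer of $H_G$. So the leakage is zero exactly when every $p_{X|u}$ is uniform, that is, when every $p_{Y|u}/p_Y$ lies in $\mathcal L$. Normalization and nonnegativity then amount to $\tau=1$ and $\xi\in[-1,1]^V$. By convexity, the divergence is largest at a sign vector $\xi$. The posteriors of $\xi$ and $-\xi$ average to $p_Y$ and have the same divergence. Hence
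$$t(0)=\frac{f(0)+f(2)}2\cdot\frac{N+\mathrm{mc}}{N+|E|},$$
where $f(0)+f(2)>0$ and $N\le\mathrm{mc}/N$.

In each case, $t(\epsilon)$ is a known positive multiple of $\mathrm{mc}$, up to a factor $1+O(1/N)$. The claims follow from [15]. ∎

## IV. Numerical Results

To illustrate the list mechanisms, we take the three organizations and three cities of [1, Section IV], but let the curator observe the organization $X$. We have $p_X=(0.5,0.3,0.2)$, $v_1=(0.6,0.4,0)$, $v_2=(0.5,0,0.5)$ and $v_3=(0,0.3,0.7)$. Revealing $X$ gives leakage $0.7$ and utility $I(X;Y)\approx0.402$ nats.

This instance of (1) is small enough to be solved directly. For $0.1\le\epsilon\le0.7$, the optimal mechanism gives weight $(0.7-\epsilon)/3$ to the list $\{1,2,3\}$ and otherwise reveals $X$. For $\epsilon<0.1$, this list has its largest possible weight, $0.2$, and the list $\{1,2\}$ receives weight $0.1-\epsilon$. The resulting curve is
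$$t(\epsilon)\approx\min\{0.090+0.628\epsilon,\ 0.111+0.415\epsilon\},\qquad0\le\epsilon\le0.7 .$$

## V. Conclusions and future work

We showed that the exponentially large LP for guessing leakage can be solved in polynomial time when the curator observes the secret and the utility is a power divergence of order between one and two. This contrasts with the information bottleneck, which differs only in the entropy used in the constraint and is NP-hard. Each further observation symbol at most doubles our running time bound, and an exponential dependence is unavoidable under the exponential time hypothesis. For $W=X$, the results classify all three utility measures plotted in [1]: mutual information and $\chi^2$-information are tractable, while total variation is hard to approximate. It remains open to find an algorithm of small degree, and to classify the orders outside $[1,2]$.
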